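\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\Wk}{\mathcal{W}^{k,\infty}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fair}{\mathrm{fair}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Fair Regression under Demographic Parity:\\ Sharp Rates and Superlinear Dependence on the First-Step Error}
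\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under demographic parity and a general loss, Feng, Wang, Wong and Zhang write the optimal fair predictor as a common quantile function $\tQ$ evaluated at the within-group rank of a latent score. They estimate $\tQ$ by empirical risk minimization on estimated ranks. If $\tQ$ has $k$ bounded derivatives and the score is estimated with error $r$, their error bound is $(r\sqrt{\log n})^{(2k+1)/(2k+3)}\vee n^{-(2k+1)/(4k+6)}$. We show that ranking cancels the first-order effect of the score error. For smooth costs, the same estimator, with ties broken at random, recovers $\tQ$ at the rate $r^{2k/(k+1)}+n^{-k/(2k+1)}$. It can therefore be polynomially more accurate than the score from which it is built. More generally, we determine the exact exponent of $r$ for every $k$, every moment condition of order at least two on the score error, and every H\"older order of the cost's curvature. The fair predictor converges at the rate $r+n^{-k/(2k+1)}$ under a second-moment condition alone. The loss need not be differentiable. For the pinball and Huber losses we prove matching minimax lower bounds in all regimes, and we also find the minimax rate for $\tQ$ under squared loss.
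\end{abstract}

\section{Introduction}\label{sec:intro}

Demographic parity asks that predictions have the same distribution in every protected group. For squared loss, the best predictor with this property transports each group's regression function to a Wasserstein barycenter \citep{chzhen,legouic}. \citet{feng} extended this description to general losses. In their framework the optimal fair predictor is $\tQ(U)$, where $U$ is the within-group rank of a latent score $f^*$ and $\tQ$ is the quantile function of a Kantorovich barycenter. Their method first estimates the score by some $\hf$ and then fits $\tQ$ by minimizing the observed loss on the ranks of $\hf$.

Their main statistical results, Theorems 2 and 3 of that paper, give the rates in the first row of Table~\ref{tab}. Here $n$ is the second-step sample size, $r$ is the error of $\hf$, and $k$ is the smoothness of $\tQ$. The exponent of $r$ is below one, which suggests that the second step amplifies the error of the first. The results also need two bounded derivatives of the loss, so they do not cover quantile regression.

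\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llccc}
\toprule
 & & & \multicolumn{2}{c}{First-step term}\\
 & Target & Sampling term & sub-Gaussian error & $L^2$ error only\\
\midrule
\citet{feng} & $\tQ$, $f^*_\fair$ & $n^{-\frac{2k+1}{4k+6}}$ & $(r\sqrt{\log n})^{\frac{2k+1}{2k+3}}$ & $r^{\frac{2k+1}{4k+6}}$\\
This paper & $\tQ$, $f^*_\fair$ & $n^{-\frac{k}{2k+1}}$ & $r$ & $r$\\
This paper, smooth cost & $\tQ$ & $n^{-\frac{k}{2k+1}}$ & $r^{\frac{2k}{k+1}}$ & $r^{\frac{2k+1}{k+2}}$\\
\bottomrule
\end{tabular}
\caption{$L^2$ rates of the two-step estimator. The last two rows are the cases $\beta=0$ and $\beta=1$ of Assumption~\ref{as:beta}. Both are minimax optimal for the pinball and Huber losses.}\label{tab}
\end{table}

We make two contributions. First, we prove an exact identity for the change in risk caused by replacing true ranks with estimated ranks. Both sets of ranks are uniform within each group, and this removes the first-order term. The identity leads to the rates in Table~\ref{tab} (Theorems~\ref{thm:Q} and~\ref{thm:f}). For example, with $k=2$ and a smooth cost, the bound $(r\sqrt{\log n})^{5/7}\vee n^{-5/14}$ for $\tQ$ becomes $r^{4/3}+n^{-2/5}$. No debiasing step is added. Second, we show that no estimator can improve these rates when all that is known about $\hf$ is the size of its error (Theorem~\ref{thm:lower}). For squared loss, where the cost is known, the sampling term changes but the exponent of $r$ remains optimal (Theorem~\ref{thm:sq}).

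\subsection{Related works}

The model, the characterization of the optimal fair predictor and the estimator are those of \citet{feng}. \citet{wang} extend the framework to approximate parity. They prove rates for a plug-in estimator when the induced cost is known, and present the observed-loss version as a computational proxy. For squared loss, \citet{chzhen}, \citet{legouic} and \citet{fukuchi} analyze post-processing methods, with bounds that are at best linear in the first-step error. Plug-in estimates of $\tQ$ cannot do better, because under squared loss adding $r$ to $\hf$ adds $r$ to the estimated barycenter. Random tie-breaking is already used by \citet{chzhen}.

The second step is a regression on a generated covariate \citep{mammen}. Second-order dependence on a nuisance estimate is usually obtained by designing an orthogonal loss \citep{foster}. The closest precedent for the cancellation used here is \citet{kallus}, who shows that a tail average of a conditional treatment effect can be estimated with a bias that is one-sided and of second order in the error of the effect estimate. For squared loss and one group, the kernel $W$ in our Proposition~\ref{prop:identity} is twice a bias of this kind. We treat a general unknown cost and the whole quantile function, and the resulting exponents are different.

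Our lower bounds use the black-box formulation of \citet{bkw}, together with the standard device of hiding a perturbation behind random signs. \citet{bonvini} combine this formulation with smoothness conditions for average treatment effects. The term $r\wedge n^{-k/(2k+1)}$ in Theorem~\ref{thm:sq} also arises in the black-box assisted regression problem of \citet{zhou}.

\section{Problem setup}\label{sec:setup}

We observe features $X$, a protected attribute $S\in\{0,\dots,K-1\}$ with $\pi_s=\PP(S=s)$, and a real response $Y$. Predictions lie in a compact interval $I$ and are evaluated by a loss $\cL(q,y)$.

\begin{definition}[Demographic parity]
A predictor $f$ satisfies demographic parity if $f(X,S)$ is independent of $S$. An optimal fair predictor minimizes $\E\cL(f(X,S),Y)$ among such predictors.
\end{definition}

Fix an integer $k\ge1$ and a constant $B\ge1$.

\begin{assumption}\label{as:score}
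There is a real function $f^*$ such that $Y\perp(X,S)\mid f^*(X,S)$. For each $s$ we have $\pi_s\ge1/B$, and the distribution function $F_s^*$ of $f^*(X,S)$ given $S=s$ has a density bounded by $B$.
\end{assumption}

Let $Q_s^*$ be the quantile function of $F_s^*$. The rank $U=F_S^*(f^*(X,S))$ is uniform on $[0,1]$ and independent of $S$, and $f^*(X,S)=Q_S^*(U)$ almost surely. The induced cost is $\cC(z,q)=\E[\cL(q,Y)\mid f^*(X,S)=z]$.

\begin{assumption}\label{as:cost}
(i) For $q,q'\in I$, $\cL(q,Y)$ is integrable and $|\cL(q,y)-\cL(q',y)|\le L(y)|q-q'|$, where $\E L(Y)^2\le B^2$. (ii) The function $\cC(z,\cdot)$ is differentiable on $I$, and $\partial_q\cC(z,q)$ is nonincreasing in $z$ and $B$-Lipschitz in $q$.
\end{assumption}

For $u\in(0,1)$, $q\in I$ and $Q:[0,1]\to I$, write
\[
c_s(u,q)=\cC(Q_s^*(u),q),\qquad \psi_s(u,q)=\partial_qc_s(u,q),\qquad R(Q)=\E\cL(Q(U),Y).
\]
When $\partial_z\partial_q\cC<0$, Propositions 2 and 3 of \citet{feng} state that the optimal fair predictor is
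\[
f^*_\fair(X,S)=\tQ(U),\qquad\text{where } \tQ(u)\in\argmin_q\sum_s\pi_sc_s(u,q)\ \text{ for a.e. }u.
\]
We use only the properties of $\tQ$ listed next. Let $\|Q\|_{\Wk}=\max_{0\le j\le k}\|Q^{(j)}\|_\infty$, and let $d(Q_1,Q_2)=\|Q_1-Q_2\|_2$ be the distance in $L^2([0,1])$. For quantile functions, $d$ is the 2-Wasserstein distance between the corresponding laws.

\begin{assumption}\label{as:Q}
The class $\cQ$ consists of functions $Q:[0,1]\to I$ with $\|Q\|_{\Wk}\le B$, and it contains $\tQ$. Moreover,
\begin{equation}\label{eq:foc}
\sum_s\pi_s\psi_s(u,\tQ(u))=0\quad\text{for a.e. }u,
\end{equation}
and $R(Q)-R(\tQ)\ge d^2(Q,\tQ)/B$ for all $Q\in\cQ$.
\end{assumption}

\begin{remark}
For a suitable $B$, Assumptions~\ref{as:score}--\ref{as:Q} hold in the setting of Theorem 2 of \citet{feng}. The monotonicity in Assumption~\ref{as:cost}(ii) is a weak form of their condition $\partial_z\partial_q\cC<0$, which identifies $\tQ(U)$ as the optimal fair predictor. Equation \eqref{eq:foc} is the first-order condition for their pointwise characterization. The growth condition is their separability condition, in the uniform form used in their proof. We do not require $\cL$ to be differentiable or convex, nor $L(Y)$ to be bounded.
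\end{remark}

Unless stated otherwise, $C$ denotes a constant that depends only on $k$ and $B$ and may change from line to line.

\section{Characterization of the risk under estimated ranks}\label{sec:char}

Put $g_s(u)=\psi_s(u,\tQ(u))$. These gradients do not vanish when the fairness constraint is active, and we have assumed no smoothness of $\psi_s$ in $u$. However, the differences $\psi_s(u,q)-\psi_s(t,q)$ have the same sign in every group, so they cannot cancel in \eqref{eq:foc}. The regularity of $\tQ$ therefore passes to each group.

\begin{proposition}[Regularity of the group gradients]\label{prop:reg}
Under Assumptions~\ref{as:score}--\ref{as:Q}, each $g_s$ extends to a $C$-Lipschitz function on $[0,1]$, with $\|g_s\|_\infty\le C$ and $\sum_s\pi_sg_s\equiv0$. For all $u\in(0,1)$ and $t\in[0,1]$,
\begin{equation}\label{eq:reg}
|\psi_s(u,\tQ(t))-g_s(t)|\le B^3|u-t|.
\end{equation}
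\end{proposition}

Now let $V$ be any variable that is uniform on $[0,1]$ given $S$ and independent of $Y$ given $(X,S)$. We think of $V$ as the rank of an imperfect score. Let $R_V(Q)=\E\cL(Q(V),Y)$, and let $A_t=\{U\wedge V\le t<U\vee V\}$ be the event that the two ranks fall on opposite sides of $t$.

\begin{proposition}[Risk identity]\label{prop:identity}
Under Assumptions~\ref{as:score}--\ref{as:Q}, every $Q\in\cQ$ satisfies
\[
R_V(Q)=R(Q)+\int_0^1Q'(t)\,W(t,Q(t))\,dt,
\qquad
W(t,q)=\E\big[|\psi_S(U,q)-\psi_S(t,q)|\,\one_{A_t}\big].
\]
\end{proposition}

The kernel $W$ is a product of two small factors. If $|U-V|\le r$, then $\PP(A_t)\le2r$, and $|U-t|\le r$ on $A_t$. Hence $W(t,\tQ(t))\le Cr^2$ by \eqref{eq:reg}. The dependence of $W$ on $q$ is governed by the following exponent.

\begin{assumption}\label{as:beta}
For some $\beta\in[0,1]$ and all $s,u,t,q,q'$,
\[
|\psi_s(u,q)-\psi_s(t,q)-\psi_s(u,q')+\psi_s(t,q')|\le2B\,|u-t|^\beta\,|q-q'|.
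\]
\end{assumption}

This says that the curvature $\partial_q^2c_s$ is $\beta$-H\"older in the rank. For $\beta=0$ it follows from Assumption~\ref{as:cost} and imposes nothing new. We call the cost \emph{smooth} when $\beta=1$. The usual examples are smooth, after enlarging $B$.

\begin{example}[Squared loss, cross-entropy and generalized regression]
In these models $\partial_q\cC(z,q)=w(q)\{\mu(q)-\mu(z)\}$, with $\mu$ increasing and $w$ positive and Lipschitz on $I$. Squared loss has $w=2$ and $\mu=\id$. Cross-entropy on $I\subset(0,1)$ has $w(q)=1/\{q(1-q)\}$ and $\mu=\id$. A canonical exponential family has $w=1$ and $\mu$ equal to its mean function. By \eqref{eq:reg}, $\mu\circ Q_s^*$ is Lipschitz. Thus Assumptions~\ref{as:score}--\ref{as:Q} already imply Assumption~\ref{as:beta} with $\beta=1$.
\end{example}

\begin{example}[Quantile and robust regression]
Let $Y=f^*(X,S)+\varepsilon$, with $f^*$ bounded and $\varepsilon$ independent of $(X,S)$. Then $\partial_q^2\cC(z,q)=D(q-z)$, where $D$ is the density of $\varepsilon$ for the pinball loss, and $D(t)=\PP(|\varepsilon-t|\le M)$ for the Huber loss with threshold $M$. If $D$ is positive and Lipschitz, then \eqref{eq:reg} makes $Q_s^*$ Lipschitz, and again $\beta=1$.
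\end{example}

\section{Empirical risk minimization on estimated ranks}\label{sec:erm}

\textbf{Step 1: Scores and ranks.} An estimate $\hf$ of $f^*$ is computed from an auxiliary sample by any method. We condition on that sample and treat $\hf$ as fixed. Let $(X_i,S_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,S,Y)$, and let $n_s$ be the size of group $s$. Attach an independent uniform variable $\xi_i$ to each observation, and let $\preceq$ denote lexicographic order. Set
\[
\widehat F_s(z,\xi)=\frac1{n_s\vee1}\sum_{j:S_j=s}\one\{(\hf(X_j,s),\xi_j)\preceq(z,\xi)\},
\qquad \hU_i=\widehat F_{S_i}(\hf(X_i,S_i),\xi_i).
\]

\textbf{Step 2: The common quantile function.} For a nonrandom subclass $\cQ_n\subseteq\cQ$, take a measurable minimizer
\[
\hQ\in\argmin_{Q\in\cQ_n}\hR(Q),\qquad \hR(Q)=\frac1n\sum_{i=1}^n\cL(Q(\hU_i),Y_i).
\]
The prediction at a new point $(X,S,\xi)$ is $\hf_\fair=\hQ(\hU)$, where $\hU=\widehat F_S(\hf(X,S),\xi)$.

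The variables $\xi_i$ only break ties. If $\hf(X,S)$ has no atoms, this is exactly the estimator of \citet{feng}. Write $a_n=\inf_{Q\in\cQ_n}d(Q,\tQ)$. Their theory concerns $\cQ_n=\cQ$, for which $a_n=0$. One may also take $\cQ_n$ to be the monotone splines in $\cQ$ with given knots.

To describe the population version of $\hU$, let $F_s$ be the distribution function of $\hf(X,S)$ given $S=s$. From now on,
\begin{equation}\label{eq:V}
V=(1-\xi)\,F_S(\hf(X,S)-)+\xi\,F_S(\hf(X,S)).
\end{equation}
This is the distributional transform. Given $S$, it is uniform on $[0,1]$, and $\hf(X,S)=F_S^{-1}(V)$ almost surely \citep{ruschendorf}. Proposition~\ref{prop:identity} therefore applies to it.

\section{Statistical theory}\label{sec:theory}

\begin{assumption}\label{as:first}
For some $p\in[2,\infty]$ and $r\in[0,1]$, $\|\hf(X,S)-f^*(X,S)\|_{L^p}\le r$.
\end{assumption}

Define the exponents
\begin{equation}\label{eq:gamma}
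\kappa=\min\Big\{1+\beta,\ \frac{2k}{k+1}\Big\},\qquad
\gamma=\min\Big\{\kappa,\ \frac{2k+1}{2k/\kappa+2/p}\Big\}.
\end{equation}
We always have $\gamma\ge1$, and $\gamma>1$ when $k\ge2$ and $\beta>0$. Also, $\gamma=\kappa$ exactly when $p\ge2\kappa$.

\begin{theorem}[Rate for the common quantile function]\label{thm:Q}
Under Assumptions~\ref{as:score}--\ref{as:first}, for every $n\ge1$,
\[
\{\E\,d^2(\hQ,\tQ)\}^{1/2}\le C\big(n^{-k/(2k+1)}+r^\gamma+a_n\big).
\]
\end{theorem}

For predictors, let $d$ denote the $L^2$ distance over a new point $(X,S,\xi)$.

\begin{theorem}[Rate for the fair predictor]\label{thm:f}
Under Assumptions~\ref{as:score}--\ref{as:first}, for every $n\ge1$,
\begin{align*}
\{\E\,d^2(\hf_\fair,\tQ(V))\}^{1/2}&\le C\big(n^{-k/(2k+1)}+r^\gamma+a_n\big),\\
\{\E\,d^2(\hf_\fair,f^*_\fair)\}^{1/2}&\le C\big(n^{-k/(2k+1)}+r+a_n\big).
\end{align*}
\end{theorem}

The predictor $\tQ(V)$ is exactly fair and has the optimal distribution, but it orders individuals by $\hf$. When $\gamma>1$, this ordering is the only source of an error linear in $r$.

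\begin{remark}
The estimator does not use $r$, $p$ or $\beta$. If $\hf$ is random with $L^p$ error $O_p(r_n)$, conditioning gives both theorems in $O_p$ form. The sub-Gaussian condition of \citet{feng} allows $p=4>2\kappa$, so that $\gamma=\kappa$ and no logarithm appears. For a smooth cost, $\hQ$ then attains the rate $n^{-k/(2k+1)}$ of a known score as soon as $r\le n^{-(k+1)/(4k+2)}$. This threshold is $n^{-3/10}$ for $k=2$ and approaches $n^{-1/4}$ as $k$ grows.
\end{remark}

\subsection{Minimax optimality}

Take $K=2$, $X\in[0,1]^2$ and $I=[0,1]$. Let $\cQ$ contain all nondecreasing $Q:[0,1]\to I$ with $\|Q\|_{\Wk}\le B$. Let $\mathcal P(r)$ be the set of pairs $(P,\hf)$ that satisfy Assumptions~\ref{as:score}--\ref{as:first} with an $I$-valued score $f^*$ that minimizes the unconstrained risk. Define
\[
\mathfrak M_Q(n,r)=\inf_{\check Q}\sup_{(P,\hf)\in\mathcal P(r)}\{\E_P\,d^2(\check Q,\tQ)\}^{1/2},
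\]
and define $\mathfrak M_f(n,r)$ in the same way for the target $f^*_\fair$. Estimators may use the sample, the function $\hf$, all parameters of the class, and independent randomness.

\begin{theorem}[Minimax rates]\label{thm:lower}
Let $\cL$ be the pinball loss at a level $\tau\in(0,1)$ or the Huber loss with threshold $M\ge1$. Let $B$ exceed a constant that depends on the loss. For all $k\ge1$, $\beta\in[0,1]$ and $p\in[2,\infty]$,
\[
\mathfrak M_Q(n,r)\asymp n^{-k/(2k+1)}+r^\gamma,\qquad
\mathfrak M_f(n,r)\asymp n^{-k/(2k+1)}+r,
\]
uniformly in $n\ge1$ and $r\in[0,1]$. The estimator of Section~\ref{sec:erm} with $\cQ_n=\cQ$ attains both rates.
\end{theorem}

Each phase transition in \eqref{eq:gamma} thus belongs to the problem itself. In particular, a superlinear rate is impossible when $\beta=0$.

Under squared loss, $\tQ=\sum_s\pi_sQ_s^*$ can also be estimated by plug-in. In the minimax sense, this improves on Step 2 only when $r$ is below $n^{-k/(2k+1)}$.

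\begin{theorem}[Minimax rate for squared loss]\label{thm:sq}
Let $\cL(q,y)=(q-y)^2$ and $\beta=1$, and let $B$ exceed an absolute constant. For all $k\ge1$ and $p\in[2,\infty]$, uniformly in $n\ge1$ and $r\in[0,1]$,
\[
\mathfrak M_Q(n,r)\asymp n^{-1/2}+\big(r\wedge n^{-k/(2k+1)}\big)+r^\gamma .
\]
\end{theorem}

\subsection{The role of ties and monotonicity}

Theorem 2 of \citet{feng} does not mention ties, and its list of hypotheses does not repeat the monotonicity condition on the cost. Both points matter, even for their slower rate.

\begin{proposition}\label{prop:ties}
Let $k\ge2$, take the squared loss, and let $\cQ_n=\cQ$ be the ball of radius $2$ in $\Wk$. In each of the following two cases there are models with bounded variables, $\beta=1$, $p=\infty$, $r\to0$ and $n=r^{-4}$, such that $\PP\{d(\hQ,\tQ)\ge c\,r^{k/(k+1)}\}\to1$ for some $c>0$.
\begin{enumerate}
\item[(a)] Assumptions~\ref{as:score}--\ref{as:first} hold, but $\hU_i$ is computed from the ordinary empirical distribution function, without breaking ties.
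\item[(b)] There are no ties, and Assumptions~\ref{as:score}--\ref{as:first} hold except for the monotonicity in Assumption~\ref{as:cost}(ii).
\end{enumerate}
\end{proposition}

Since $k/(k+1)<(2k+1)/(2k+3)$, the earlier rate fails in these models. Its proof uses the inequality $\|h'\|_2\le C\|h\|_2^{(2k-1)/(2k+1)}$ on bounded subsets of $\Wk$, which is false for $h(u)=N^{-k}\sin(2\pi Nu)$ and large $N$. Our arguments do not rely on that proof.

\section{Discussion}\label{sec:discuss}

The two-step method estimates two things: the ordering of individuals within each group, and the common distribution of their predictions. The ordering inherits the error of the first step. For a smooth cost, the distribution is learned more accurately, and the method is minimax optimal for both.

Two questions remain open here. First, we assume that $\hf$ is independent of the second-step sample. It would be useful to know which first-step methods keep the superlinear rate when the same data are used twice. Second, the estimator uses $k$ and $B$. Validation estimates $R_V$, not $R$, so it is not clear whether a data-driven choice of smoothness can retain the exponent $\gamma$.

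\appendix
\section{Appendix}
\subsection{Technical details for the upper bounds}

Throughout this subsection, $h=Q-\tQ$ for $Q\in\cQ$, so $\|h\|_{\Wk}\le2B$. We write
\[
\cQ(\delta)=\{Q\in\cQ:\|h\|_2\le\delta\},\qquad \delta_n=n^{-k/(2k+1)}+r^\gamma .
\]
Replacing $p$ by $p\wedge2\kappa$ preserves Assumption~\ref{as:first} and does not change $\gamma$. We therefore assume that $2\le p\le2\kappa$, so that $\gamma=(2k+1)/(2k/\kappa+2/p)$.

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Let $\bar\psi=\sum_s\pi_s\psi_s$. If $u'<u$ and \eqref{eq:foc} holds at $u'$, then
\[
\bar\psi(u,\tQ(u))\le\bar\psi(u',\tQ(u))\le B^2(u-u').
\]
Let $u'\uparrow u$, and argue in the same way from the right. This shows that \eqref{eq:foc} holds at every $u\in(0,1)$. Since each $\psi_s$ is nonincreasing in its first argument,
\begin{align*}
\sum_s\pi_s|\psi_s(u,\tQ(t))-\psi_s(t,\tQ(t))|
&=|\bar\psi(u,\tQ(t))-\bar\psi(t,\tQ(t))|\\
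&=|\bar\psi(u,\tQ(t))-\bar\psi(u,\tQ(u))|\le B^2|u-t|.
\end{align*}
As $\pi_s\ge1/B$, this gives \eqref{eq:reg} for $t\in(0,1)$. It follows that $|g_s(u)-g_s(t)|\le(B^2+B^3)|u-t|$, and we extend to the endpoints by continuity. Finally, $|\psi_s(u,q)|\le\E[L(Y)\mid f^*=Q_s^*(u)]$ gives $\pi_s\int|g_s|\le B$. With the Lipschitz bound, this yields $\|g_s\|_\infty\le C$.
\end{proof}

In particular, $|\psi_s(u,q)|\le C$ for all $u$ and all $q\in I\cap[-B,B]$.

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Conditioning on $(X,S,V)$ gives
\[
R_V(Q)-R(Q)=\E[c_S(U,Q(V))-c_S(U,Q(U))]=\E\int_U^V\psi_S(U,Q(t))\,Q'(t)\,dt .
\]
The pairs $(U,S)$ and $(V,S)$ have the same law. Writing $\int_U^V=\int_0^V-\int_0^U$, we get
\[
\E\int_U^V\psi_S(t,Q(t))\,Q'(t)\,dt=0.
\]
Subtract this from the first display. The difference $\psi_S(U,q)-\psi_S(t,q)$ is nonnegative when $U\le t<V$. It is nonpositive when $V\le t<U$, and in that case the integral has reversed orientation. Fubini's theorem completes the proof.
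\end{proof}

\begin{lemma}\label{lem:rank}
Let $V_i$ be the variable \eqref{eq:V} for observation $i$, and let $\eta_i=|\hU_i-V_i|$. Then
\[
\|U-V\|_{L^p}\le2Br,\qquad \E[\eta_i^4\mid X_i,S_i,\xi_i]\le Cn^{-2},\qquad \E(\hU-V)^2\le Cn^{-1}.
\]
\end{lemma}

\begin{proof}
Put $U'=F_S^*(\hf(X,S))$, so that $\|U'-U\|_{L^p}\le Br$. Given $S$, the variable $U'$ is a nondecreasing function of $V$, and both $U$ and $V$ are uniform. On the line, the monotone coupling minimizes the expected cost $|x-y|^p$ among couplings with given marginals \citep[Theorem 2.9]{santambrogio}. Hence $\|U'-V\|_{L^p}\le\|U'-U\|_{L^p}$, which proves the first claim.

Within a group, $V_i$ is nondecreasing in the order $\preceq$, and the $V_i$ are almost surely distinct. So $\hU_i$ is the normalized rank of $V_i$ in its group. Given $(X_i,S_i,\xi_i)$ and all group labels, $n_{S_i}\hU_i-1$ is $\mathrm{Bin}(n_{S_i}-1,V_i)$. The conditional fourth moment of $\eta_i$ is therefore at most $Cn_{S_i}^{-2}$. Given only $(X_i,S_i,\xi_i)$, the count $n_{S_i}-1$ is $\mathrm{Bin}(n-1,\pi_{S_i})$, so $n_{S_i}^{-2}$ has conditional mean at most $2(n\pi_{S_i})^{-2}$. This proves the second claim. For a new point, $n_S\hU$ is conditionally $\mathrm{Bin}(n_S,V)$. Thus $\E(\hU-V)^2\le\E(1+n_S)^{-1}\le B/n$.
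\end{proof}

The bound on $h'$ in the next lemma is a pointwise interpolation inequality of the type studied by \citet{mazya}. We include a proof.

\begin{lemma}\label{lem:interp}
Let $\|h\|_{\Wk}\le2B$. Let $H(t)$ be the supremum of $|J|^{-1}\int_J|h|$ over intervals $J\subseteq[0,1]$ containing $t$. Then
\[
|h|\le H,\qquad |h'|\le CH^{1-1/k}\ \text{a.e.},\qquad \|H\|_2\le C\|h\|_2,\qquad \|H\|_\infty\le C\|h\|_2^{2k/(2k+1)}.
\]
\end{lemma}

\begin{proof}
Assume $h\not\equiv0$. The first bound follows from continuity, and the third is the Hardy--Littlewood maximal inequality. Let $J\ni t$ have length $b$. On $J$, the Taylor polynomial of $h$ at $t$ of degree $k-1$ differs from $h$ by at most $b^{k-1}\int_J|h^{(k)}|$. Equivalence of norms on polynomials of that degree, after rescaling $J$, gives
\begin{equation}\label{eq:local}
b^j|h^{(j)}(t)|\le C\Big(b^{-1}\int_J|h|+b^{k-1}\int_J|h^{(k)}|\Big),\qquad 0\le j\le k-1 .
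\end{equation}
This step needs only $h^{(k)}\in L^1$. For $j=0$ it gives $|h(t)|\le C(b^{-1/2}\|h\|_2+b^k)$. The choice $b=(\|h\|_2/2B)^{2/(2k+1)}$ proves the fourth bound, since $H\le\|h\|_\infty$. The second bound is trivial for $k=1$. For $k\ge2$, \eqref{eq:local} gives $|h'(t)|\le C(H(t)/b+b^{k-1})$, and we take $b=(H(t)/2B)^{1/k}$.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
Let $\Delta(Q)=R_V(Q)-R_V(\tQ)-R(Q)+R(\tQ)$. If $\delta\ge\delta_n$ and $Q\in\cQ(\delta)$, then $|\Delta(Q)|\le Cr^\gamma\delta$.
\end{lemma}

\begin{proof}
Define a local scale of the rank error by $\rho(t)=(\E[|U-V|^{p-1}\one_{A_t}])^{1/p}\le1$. By Fubini's theorem and Lemma~\ref{lem:rank},
\[
\int_0^1\rho^p=\E|U-V|^p\le Cr^p .
\]
Let $\alpha\in[0,1]$ and $x>0$. On $A_t$ we have $|U-t|\le|U-V|$, and $\alpha\le p-1$. Splitting according to whether $|U-t|\le x$ gives
\[
\E[|U-t|^\alpha\one_{A_t}]\le2x^{1+\alpha}+x^{1+\alpha-p}\rho(t)^p .
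\]
Letting $x\downarrow\rho(t)$ bounds the left side by $3\rho(t)^{1+\alpha}$. By \eqref{eq:reg} and Assumption~\ref{as:beta}, it follows that
\[
W(t,\tQ(t))\le C\rho(t)^2,\qquad |W(t,Q(t))-W(t,\tQ(t))|\le C|h(t)|\,\rho(t)^{1+\beta}.
\]
Proposition~\ref{prop:identity} gives
\[
\Delta(Q)=\int_0^1h'(t)\,W(t,\tQ(t))\,dt+\int_0^1Q'(t)\{W(t,Q(t))-W(t,\tQ(t))\}\,dt .
\]
Put $z=\rho^\kappa$. The definition of $\kappa$ implies $\rho^2\le z^{1+1/k}$ and $\rho^{1+\beta}\le z$. Hence, by Lemma~\ref{lem:interp},
\[
|\Delta(Q)|\le C\sum_{\nu\in\{1,\,1+1/k\}}\int_0^1H^{2-\nu}z^\nu .
\]
Let $m=p/\kappa$. Then $1+1/k\le m\le2$, $\int z^m\le Cr^p$ and $p/\gamma=(2km+2)/(2k+1)$. We have $H^{2-\nu}z^\nu=(H^{2-m}z^m)^{\nu/m}(H^2)^{1-\nu/m}$. H\"older's inequality and Lemma~\ref{lem:interp} therefore yield
\[
\int_0^1H^{2-\nu}z^\nu
\le C\Big(\delta^{\frac{2k(2-m)}{2k+1}}r^p\Big)^{\nu/m}\delta^{2-2\nu/m}
=C\delta^2\big(r^p\delta^{-p/\gamma}\big)^{\nu/m}
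=C\delta^2\Big(\frac{r^\gamma}{\delta}\Big)^{\nu\kappa/\gamma}.
\]
The claim follows because $r^\gamma\le\delta$ and $\nu\kappa/\gamma\ge1$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $(v_i,\phi_i,L_i)$, $1\le i\le n$, be independent. Suppose that $v_i\in[0,1]$ and that $\phi_i$ is an $L_i$-Lipschitz function with $\phi_i(0)=0$. For $0<\delta\le2B$,
\[
\E\sup_{Q\in\cQ(\delta)}\Big|\frac1n\sum_i\{\phi_i(h(v_i))-\E\phi_i(h(v_i))\}\Big|^2\le\frac{C\delta^{2-1/k}}{n^2}\sum_i\E L_i^2 .
\]
\end{lemma}

\begin{proof}
Let $\epsilon_i$ be independent random signs. The symmetrization and contraction inequalities for the convex function $x^2$ \citep[Lemma 6.3 and Theorem 4.12]{lt} bound the left side by
\[
Cn^{-2}\,\E\sup_{Q\in\cQ(\delta)}\Big|\sum_i\epsilon_iL_ih(v_i)\Big|^2 .
\]
Put $b=(\delta/2B)^{1/k}$, and give the Sobolev space $\mathcal W^{k,2}$ the Hilbert norm $\|h\|_*^2=\|h\|_2^2+b^{2k}\|h^{(k)}\|_2^2$. On $\cQ(\delta)$ we have $\|h\|_*^2\le2\delta^2$. By \eqref{eq:local} and the Cauchy--Schwarz inequality, evaluation at $v$ is represented by an element $e_v$ with $\|e_v\|_*^2\le C/b$. The last expectation is thus at most
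\[
2\delta^2\,\E\Big\|\sum_i\epsilon_iL_ie_{v_i}\Big\|_*^2\le C\delta^2b^{-1}\sum_i\E L_i^2 .\qedhere
\]
\end{proof}

When $\phi_i$ is defined only on an interval, we extend it by constants outside that interval.

\begin{lemma}[Fluctuation]\label{lem:fluct}
Let $T(Q)=\hR(Q)-\hR(\tQ)-R_V(Q)+R_V(\tQ)$. For $\delta\ge\delta_n$,
\[
\Big\|\sup_{Q\in\cQ(\delta)}|T(Q)|\Big\|_{L^2}\le Cn^{-1/2}\delta^{1-1/(2k)} .
\]
\end{lemma}

\begin{proof}
Since $\cQ(2B)=\cQ$ and $\delta_n\le2B$, we may assume $\delta\le2B$. Then $n^{-1/2}\le\delta\le C\delta^{1-1/(2k)}$. Define
\[
m_s(u,v)=c_s(u,Q(v))-c_s(u,\tQ(v)),\qquad D_s(u,v)=m_s(u,v)-g_s(v)h(v).
\]
As $V$ is independent of $S$ and $\sum_s\pi_sg_s=0$, we have $R_V(Q)-R_V(\tQ)=\E D_S(U,V)$. Therefore $T=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=\hR(Q)-\hR(\tQ)-\frac1n\sum_im_{S_i}(U_i,\hU_i),&
T_2&=\frac1n\sum_iD_{S_i}(U_i,V_i)-\E D_S(U,V),\\
T_3&=\frac1n\sum_ig_{S_i}(\hU_i)h(\hU_i),&
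T_4&=\frac1n\sum_i\{D_{S_i}(U_i,\hU_i)-D_{S_i}(U_i,V_i)\}.
\end{align*}
We prove the stated bound for each term.

For $T_1$, condition on all $(X_i,S_i,\xi_i)$. The $\hU_i$ are then fixed and the $Y_i$ are independent. Apply Lemma~\ref{lem:max} with $v_i=\hU_i$, $L_i=L(Y_i)$ and
\[
\phi_i(x)=\cL(\tQ(\hU_i)+x,Y_i)-\cL(\tQ(\hU_i),Y_i),
\]
and then use $\E L(Y)^2\le B^2$.

For $T_2$, note that $D_s(u,v)=\int_0^{h(v)}\{\psi_s(u,\tQ(v)+x)-g_s(v)\}\,dx$ is a $C$-Lipschitz function of $h(v)$. Lemma~\ref{lem:max} applies with $v_i=V_i$.

For $T_3$, the ranks in group $s$ are exactly $1/n_s,2/n_s,\dots,1$, and $g_sh$ is $C$-Lipschitz. Their Riemann sum differs from $n_s\int g_sh$ by at most $C$. Using $\sum_s\pi_sg_s=0$, we get
\[
|T_3|\le\Big|\sum_s\Big(\frac{n_s}n-\pi_s\Big)\int_0^1g_sh\Big|+\frac Cn\le C\delta\sum_s\Big|\frac{n_s}n-\pi_s\Big|+\frac Cn .
\]
The right side has $L^2$ norm at most $Cn^{-1/2}\delta$.

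For $T_4$, the function $D_s(u,\cdot)$ is Lipschitz, and for a.e.\ $v$,
\[
\partial_vD_s(u,v)=\{\psi_s(u,Q(v))-\psi_s(u,\tQ(v))\}Q'(v)+\{\psi_s(u,\tQ(v))-g_s(v)\}h'(v)-g_s'(v)h(v).
\]
By Proposition~\ref{prop:reg}, this is at most $C(|h(v)|+|u-v||h'(v)|)$ in absolute value. Hence
\[
|T_4|\le\frac Cn\sum_i\eta_i\big\{\|h\|_\infty+\|h'\|_\infty(|U_i-V_i|+\eta_i)\big\}.
\]
By Lemmas~\ref{lem:rank} and~\ref{lem:interp}, the supremum of $|T_4|$ has $L^2$ norm at most
\[
Cn^{-1/2}\Big(\delta^{\frac{2k}{2k+1}}+r\,\delta^{\frac{2k-2}{2k+1}}+n^{-1/2}\Big).
\]
Finally, $r\le\delta^{1/\gamma}\le C\delta^{(k+1)/(2k)}$, and both $\frac{2k}{2k+1}$ and $\frac{k+1}{2k}+\frac{2k-2}{2k+1}$ are at least $1-\frac1{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
Let
\[
Z=\sum_{j\ge0}2^{1-j}\delta_n^{-2}\sup_{Q\in\cQ(2^j\delta_n)}|T(Q)|.
\]
Since $n^{-1/2}\le\delta_n^{1+1/(2k)}$, Lemma~\ref{lem:fluct} gives $\|Z\|_{L^2}\le C\sum_j2^{-j/(2k)}\le C$. For $Q\in\cQ$, consider the least $j\ge0$ with $Q\in\cQ(2^j\delta_n)$. The definition of $Z$ and Lemma~\ref{lem:bias} show that
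\begin{equation}\label{eq:unif}
|\hR(Q)-\hR(\tQ)-R(Q)+R(\tQ)|\le(C+Z)\,\delta_n\{\delta_n+d(Q,\tQ)\}.
\end{equation}
Fix $Q_n\in\cQ_n$, and write $a=d(Q_n,\tQ)$ and $\hat d=d(\hQ,\tQ)$. By \eqref{eq:foc} and Assumption~\ref{as:cost}(ii), $R(Q_n)-R(\tQ)\le Ba^2/2$. Apply \eqref{eq:unif} to $\hQ$ and to $Q_n$, and use $\hR(\hQ)\le\hR(Q_n)$. This gives
\[
\hat d^{\,2}/B\le R(\hQ)-R(\tQ)\le Ba^2/2+(C+Z)\,\delta_n(2\delta_n+a+\hat d).
\]
Thus $\hat d\le C\{a+(1+Z)\delta_n\}$. Take $L^2$ norms and then the infimum over $Q_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
At a new point,
\[
|\hQ(\hU)-\tQ(V)|\le B|\hU-V|+|\hQ(V)-\tQ(V)|,\qquad |\tQ(V)-\tQ(U)|\le B|V-U|.
\]
The variable $V$ is uniform and independent of $\hQ$. Both bounds follow from Theorem~\ref{thm:Q}, Lemma~\ref{lem:rank} and $r^\gamma\le r$.
\end{proof}

\subsection{Technical details for the lower bounds}

Here the constants $c,C>0$ may also depend on the loss. Let $\Psi$ be the set of $\phi\in C^2[0,1]$ with $|\phi|\le2$, $1/2\le\phi'\le2$ and $\int_0^1|\phi''|\le1/4$. We first show that a fixed multiple of each such function is the gradient of an expected loss.

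\begin{lemma}\label{lem:real}
For each loss in Theorem~\ref{thm:lower} there are $c_0>0$ and compactly supported laws $G_\phi$, $\phi\in\Psi$, such that
\[
\partial_q\int\cL(q,y)\,G_\phi(dy)=c_0\phi(q),\qquad q\in[0,1].
\]
If $\phi_1,\phi_2\in\Psi$ are affine, then $\mathrm{KL}(G_{\phi_1},G_{\phi_2})\le C\|\phi_1-\phi_2\|_\infty^2$.
\end{lemma}

\begin{proof}
For the pinball loss, the derivative is $G_\phi((-\infty,q])-\tau$. Take $c_0=\min(\tau,1-\tau)/4$. Give $G_\phi$ the density $c_0\phi'$ on $[0,1]$, mass $\tau+c_0\phi(0)$ at $-1$, and mass $1-\tau-c_0\phi(1)$ at $2$.

For the Huber loss, $\partial_q\cL(q,y)$ is $q-y$ clipped to $[-M,M]$. For $q,t\in[0,1]$, it equals $-M+(q-t)_+$ at $y=t+M$, and $M-(t-q)_+$ at $y=t-M$. Take $c_0=1/16$, and let $\phi''_\pm$ be the positive and negative parts of $\phi''$. Place density $c_0\phi''_+(t)$ at $y=t+M$ and density $c_0\phi''_-(t)$ at $y=t-M$. Place mass $c_0\{\phi'(0)-\int\phi''_-\}\ge c_0/4$ at $y=1/2$. This uses total mass at most $3c_0$.

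The integral of $\partial_q\cL$ against this measure has second derivative $c_0\phi''$, and slope $c_0\phi'(0)$ at $0$. It therefore equals $c_0\phi+\lambda$ for a constant $\lambda$, and $|\lambda|\le5c_0M$. At $y=-M$ and $y=M+1$, the gradient is constantly $M$ and $-M$, respectively. Split the remaining mass between these two points so as to cancel $\lambda$. Each receives at least $(1-8c_0)/2=1/4$.

For affine $\phi$, either construction is a mixture of three fixed laws. The weights are affine in $\phi$ and bounded away from zero. The last claim follows by bounding the Kullback--Leibler divergence by the $\chi^2$ divergence of the weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Theorems~\ref{thm:Q} and~\ref{thm:f}. For the lower bounds, let $X=(X_1,X_2)$ be uniform on $[0,1]^2$, and let $S$ be an independent fair coin. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $|\zeta|,|\zeta'|\le1$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t^2$ on $[-2,2]$. Let $\epsilon\in(0,1/4]$ be a sufficiently small constant, depending only on $k$, $\zeta$ and $\chi$.

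\medskip\noindent
\emph{Step 1: models that cannot be distinguished.} Let $b\in(0,1]$, and let $J\ge1$ be an integer with $Jb\le1$. Set
\[
\ell=\epsilon b^{k/\kappa},\qquad a(v)=\ell\sum_{j=0}^{J-1}\zeta(v/b-j),\qquad \varphi(w)=w+\theta\ell\,\chi(w/\ell).
\]
Here $\theta=0$ if $\kappa=2k/(k+1)$, which we call case (i). Otherwise $\kappa=1+\beta$ and we take $\theta=\epsilon\ell^\beta$, which we call case (ii).

Since $k/\kappa\ge(k+1)/2\ge1$, we have $|a'|\le\ell/b\le\epsilon$. So $\id\pm a$ are increasing bijections of $[0,1]$. For small $\epsilon$,
\begin{equation}\label{eq:varphi}
\varphi(0)=0,\qquad \tfrac12\le\varphi'\le2,\qquad \int|\varphi''|\le\tfrac14,\qquad |\varphi'(w)-\varphi'(w')|\le|w-w'|^\beta .
\end{equation}
The last bound holds because its left side is at most $C\theta\min(1,|w-w'|/\ell)$. Hence $G^z=G_{\varphi(\cdot-z)}$ is defined for $z\in[0,1]$. The loss is convex, so $z$ minimizes its expectation under $G^z$.

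Divide $[0,1]$ into $2n^2$ equal intervals. Let $\Sigma$ be the set of functions that, on each interval, equal $+1$ on one half and $-1$ on the other. Take $\hf(x,s)=x_1$ and, for $\sigma\in\Sigma$, define
\begin{align*}
P_\sigma:&\quad Y\mid X,S\sim G^{X_1+\sigma(X_2)a(X_1)},\\
P_0:&\quad Y\mid X,S\sim\tfrac12G^{X_1+a(X_1)}+\tfrac12G^{X_1-a(X_1)} .
\end{align*}
With probability at least $3/4$, the $n$ observed values of $X_2$ lie in different intervals. For such a design, a uniformly drawn $\sigma$ assigns independent fair signs to the observations. Therefore
\begin{equation}\label{eq:tv}
\mathrm{TV}\Big(P_0^{\otimes n},\ |\Sigma|^{-1}\sum_{\sigma}P_\sigma^{\otimes n}\Big)\le\tfrac14 .
\end{equation}

\noindent
\emph{Step 2: their targets.} The two groups are identical in each model. Thus $f^*_\fair=f^*$, and $\tQ$ is the quantile function of $f^*$.

Under $P_\sigma$, the score is $f^*_\sigma=X_1+\sigma(X_2)a(X_1)$. Its distribution function is $\frac12\{(\id+a)^{-1}+(\id-a)^{-1}\}$ for every $\sigma$. Call its inverse $Q_1$. For $|e|\le1/2$, let $\Phi_e$ be the inverse of $\frac12\{(\id+e\zeta)^{-1}+(\id-e\zeta)^{-1}\}$. By the implicit function theorem, $\Phi_e(t)$ is smooth in $(e,t)$. It is even in $e$ and equals $t$ outside the support of $\zeta$. Also, $(\id+e\zeta)^{-1}=\id-e\zeta+e^2\zeta\zeta'+O(e^3)$. Hence $\Phi_e(t)=t+e^2\Gamma(e,t)$, where $\Gamma$ is smooth and $\Gamma(0,\cdot)=-\zeta\zeta'\not\equiv0$. Rescaling gives
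\begin{equation}\label{eq:Q1}
Q_1(u)=u+\frac{\ell^2}{b}\sum_{j<J}\Gamma(\ell/b,\,u/b-j),\qquad \frac{\ell^2}b\le\epsilon^2b^k,
\end{equation}
with equality in case (i).

Under $P_0$, the gradient of the conditional risk at $X_1=v$ is
\[
\tfrac{c_0}2\{\varphi(q-v-a(v))+\varphi(q-v+a(v))\}.
\]
Its unique zero $Q_0(v)$ lies within $|a(v)|$ of $v$. Writing $Q_0(v)=v+\ell y$, the equation becomes $y+\theta\{y^2+a(v)^2/\ell^2\}=0$ with $|y|\le1$. Thus
\begin{equation}\label{eq:Q0}
Q_0(v)=v-\theta\ell\sum_{j<J}\Lambda(v/b-j),\qquad \Lambda=\frac{2\zeta^2}{1+\sqrt{1-4\theta^2\zeta^2}}\ge\zeta^2 .
\end{equation}
Here $\theta\ell=0$ in case (i), and $\theta\ell=\epsilon^{1+\kappa}b^k$ in case (ii).

By \eqref{eq:Q1} and \eqref{eq:Q0}, $\|Q_j-\id\|_{\Wk}\le1/2$ for $j=0,1$ and small $\epsilon$. In particular, $Q_0$ is strictly increasing. So under $P_0$ the score is $f_0^*=Q_0(X_1)$, the rank is $U=X_1$, and $\tQ=Q_0$.

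In every model the score has density at most $2$. Moreover, $\psi_s(u,q)$ is an average of at most two terms $c_0\varphi(q-z(u))$ with $1/2\le z'\le3/2$. By \eqref{eq:varphi}, $\psi_s$ is decreasing in $u$, and $\partial_q\psi_s$ lies in $[c_0/2,2c_0]$ and is $\beta$-H\"older in $u$ with constant $2c_0$. Assumptions~\ref{as:score}--\ref{as:beta} follow once $B$ exceeds a constant depending on the loss. Finally, $|\hf-f^*|\le|a(X_1)|$. All the models therefore belong to $\mathcal P(r)$ if
\begin{equation}\label{eq:budget}
b^{k/\kappa}(Jb)^{1/p}\le r .
\end{equation}

\noindent
\emph{Step 3: the terms in $r$.} We claim that
\begin{equation}\label{eq:sep}
d(Q_0,Q_1)\ge c\,b^k(Jb)^{1/2},\qquad d(f^*_0,f^*_\sigma)\ge c\,b^{k/\kappa}(Jb)^{1/2}.
\end{equation}
In case (i), $Q_0=\id$. The first bound follows from \eqref{eq:Q1}, because $\|\Gamma(e,\cdot)\|_2\ge\|\zeta\zeta'\|_2/2$ for small $e$. In case (ii), $\int Q_1=\E f^*_\sigma=1/2$, so \eqref{eq:Q0} gives $\int(Q_1-Q_0)\ge\theta\ell Jb\|\zeta\|_2^2$. The difference $Q_1-Q_0$ vanishes outside $[0,Jb]$, and the Cauchy--Schwarz inequality gives the first bound. For the second bound, $\sigma(X_2)$ is centered and independent of $X_1$, so $d(f_0^*,f_\sigma^*)\ge\|a\|_2$.

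Suppose that the target under $P_0$ is at distance at least $2x$ from the target under every $P_\sigma$. Apply \eqref{eq:tv} to the event that an estimator lies at distance less than $x$ from the target under $P_0$. It shows that, under some model, the error is at least $x$ with probability at least $3/8$. The right sides of \eqref{eq:sep} therefore bound $\mathfrak M_Q$ and $\mathfrak M_f$ from below, up to constants.

Let $r>0$. The choice $b=r^{\kappa/k}$, $J=\lfloor1/b\rfloor$ satisfies \eqref{eq:budget} and $Jb\ge1/2$. It gives $\mathfrak M_Q\ge cr^\kappa$ and $\mathfrak M_f\ge cr$. The choice $J=1$, $b^{k/\kappa+1/p}=r$ also satisfies \eqref{eq:budget}. It gives
\[
\mathfrak M_Q\ge cb^{k+1/2}=c\,r^{(2k+1)/(2k/\kappa+2/p)} .
\]
Together these prove $\mathfrak M_Q\ge cr^\gamma$.

\medskip\noindent
\emph{Step 4: the term in $n$.} Let $J=\lceil n^{1/(2k+1)}\rceil$. For $\omega\in\{0,1\}^J$, put
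\begin{equation}\label{eq:e}
e_\omega(u)=\epsilon J^{-k}\sum_{j<J}\omega_j\,\zeta(Ju-j).
\end{equation}
For small $\epsilon$, $\|e_\omega\|_{\Wk}\le1/8$. Extend $e_\omega$ by zero, and let $w_\omega(z)=1-e_\omega(3z)+e_\omega(3z-2)$. Take $\hf=f^*=(X_1+2S)/3$, so that $U=X_1$. Given $f^*=z$, draw $Y$ from $G_\phi$ with $\phi(q)=w_\omega(z)(q-z)$.

On $[0,1]^2$ we have $\partial_z\partial_q\cC=c_0\{w_\omega'(z)(q-z)-w_\omega(z)\}<0$. Moreover,
\[
\psi_s(u,q)=c_0\{1+(2s-1)e_\omega(u)\}\Big(q-\frac{u+2s}3\Big),\qquad \tQ(u)=\frac{1+u+e_\omega(u)}3 .
\]
These models therefore belong to $\mathcal P(0)\subseteq\mathcal P(r)$. Changing one coordinate of $\omega$ changes $\tQ$ on one interval, by squared distance $cJ^{-2k-1}$. By Lemma~\ref{lem:real}, the Kullback--Leibler divergence between the two sample laws is at most $CnJ^{-2k-1}\le C$.

Assouad's lemma \citep[Theorem 2.12]{tsybakov} states that, when these neighboring divergences are bounded, every estimator of $\omega$ has worst-case expected Hamming error at least $cJ$. Hence $\mathfrak M_Q^2\ge cJ^{-2k}$. Since $f^*_\fair=\tQ(X_1)$, averaging any predictor over all its arguments except $X_1$ gives an estimator of $\tQ$ with no larger error. Thus $\mathfrak M_f^2\ge cJ^{-2k}$ as well.
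\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Here $\partial_q\cC(z,q)=2(q-z)$ and $\tQ=\sum_s\pi_sQ_s^*$.

\emph{Upper bound.} If $r\ge n^{-k/(2k+1)}$, use Theorem~\ref{thm:Q}. Otherwise use the plug-in estimator $\sum_s(n_s/n)\check Q_s$, where $\check Q_s$ is the empirical quantile function of the values of $\hf$ in group $s$. Let $E_s$ be the empirical quantile function of the $U_i$ in that group. Sorting is a contraction in Euclidean norm, so
\[
n_s\|\check Q_s-Q_s^*\circ E_s\|_2^2\le\sum_{i:S_i=s}\{\hf(X_i,s)-f^*(X_i,s)\}^2 .
\]
By \eqref{eq:reg}, $Q_s^*$ is $C$-Lipschitz. The means and variances of uniform order statistics give $\E[n_s\|E_s-\id\|_2^2]\le C$. By convexity,
\[
\E\Big\|\sum_s\frac{n_s}n(\check Q_s-Q_s^*)\Big\|_2^2\le2r^2+\frac Cn .
\]
Also, $\E\|\sum_s(n_s/n-\pi_s)Q_s^*\|_2^2\le C/n$. The plug-in error is therefore at most $C(r+n^{-1/2})$.

\emph{Lower bound.} In all three constructions below, $Y$ is Bernoulli with mean $f^*$. First, Steps 1--3 of the previous proof apply in case (i), with $G^z=\mathrm{Bernoulli}(z)$ and $c_0=2$. They give the term $r^\gamma$.

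Second, for $r>0$, take $J=\lceil n^{1/(2k+1)}\vee r^{-1/k}\rceil$ in \eqref{eq:e}. Let $\hf=(1+X_1)/3$ and $f^*=\{1+X_1+e_\omega(X_1)\}/3$. Then $|\hf-f^*|\le r$ and $f^*\in[1/3,2/3]$. The targets and the divergence bounds are those of Step 4, so $\mathfrak M_Q\ge cJ^{-k}\ge c(r\wedge n^{-k/(2k+1)})$.

Third, take $\hf=f^*=(X_1+2S)/3$, so that $\tQ(u)=(u+2\pi_1)/3$. The choices $\pi_1=1/2$ and $\pi_1=1/2+1/(4\sqrt n)$ give sample laws with bounded Kullback--Leibler divergence, and targets at distance $1/(6\sqrt n)$. The two-point case of Assouad's lemma gives the term $n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Let $N\to\infty$ through multiples of $4$, and put $r=N^{-k-1}$. Partition $[0,1]$ into cells of length $r$. Up to endpoints, $A=\{u\in[0,1]:\cos(2\pi Nu)>0\}$ is a union of cells. Let $X$ be uniform on $[0,1]$, let $S$ be an independent fair coin, and set
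\[
f^*=X+2S-1,\qquad Y=X+(2S-1)w(X),\qquad \hf(x,0)=x-1,\qquad \hf(x,1)=\Theta(x)+1 .
\]
The map $\Theta$ is the identity outside $A$. In case (a), $w\equiv1$, so $Y=f^*$, and $\Theta$ sends each cell of $A$ to its right endpoint. In case (b), $w$ is $+1$ on the left half of every cell and $-1$ on the right half, and $\Theta$ exchanges the two halves of each cell of $A$ by translation.

In both cases $f^*$ determines $(X,S)$, $|\hf-f^*|\le r$, $U=X$, $\tQ=\id$ and $R(Q)-R(\tQ)=\|h\|_2^2$. Also, $\psi_s(u,q)=2\{q-u-(2s-1)w(u)\}$. The assumptions therefore hold as stated, with $I=[-2,2]$ and a fixed $B$.

The population rank without tie-breaking is $\bar V=F_S(\hf(X,S))$. It equals $X$ in group $0$ and $\Theta(X)$ in group $1$. Let $\mathcal E(h)=\E[(\bar V+h(\bar V)-Y)^2-(\bar V-Y)^2]$. Uniformly over $\cQ$,
\begin{align*}
\mathcal E(h)&=\E h(\bar V)^2+2\E[h(\bar V)(\bar V-X)]-\int_0^1w(x)\{h(\Theta(x))-h(x)\}\,dx\\
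&=\|h\|_2^2-\frac r2\int_Ah'+O(r\|h\|_2+r^2).
\end{align*}
The second line uses the bounds on $h'$ and $h''$, and the fact that $w(x)\{\Theta(x)-x\}$ has mean $r/2$ on each cell of $A$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\max_i|\hU_i-\bar V_i|=O_p(n^{-1/2})$. Together with Lemma~\ref{lem:max} at $\delta=2B$, this yields
\[
\sup_{Q\in\cQ}|\hR(Q)-\hR(\tQ)-\mathcal E(h)|=O_p(n^{-1/2})=o_p(N^{-2k}).
\]

Take $h_0(u)=\epsilon_0N^{-k}\sin(2\pi Nu)$ with $\epsilon_0=(2\pi)^{-k}$. Then $\tQ+h_0\in\cQ$ and $\int_Ah_0'=2\epsilon_0N^{1-k}$, so
\[
\mathcal E(h_0)=\{\epsilon_0^2/2-\epsilon_0+o(1)\}N^{-2k}.
\]
On the other hand, Lemma~\ref{lem:interp} gives $\|h'\|_1\le C\|h\|_2^{1-1/k}$. So whenever $\|h\|_2\le cN^{-k}$,
\[
\mathcal E(h)\ge-\{Cc^{1-1/k}+o(1)\}N^{-2k}.
\]
For small $c$, with probability tending to one, $\tQ+h_0$ has smaller empirical risk than every $Q$ with $d(Q,\tQ)\le cN^{-k}$. Since $N^{-k}=r^{k/(k+1)}$, the claim follows.
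\end{proof}

\end{document}
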